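\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wh}{\widehat W}
\newcommand{\Gh}{\widehat G}
\newcommand{\Wt}{\widetilde W_{obs}}

\title{Optimal network denoising and the inference\\ of Lipschitz summary statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a network on $n$ vertices is recorded once, with each edge missed with probability $p$ and each non-edge reported with probability $q$. How accurately can it be reconstructed? Is anything lost by reconstructing it when only a summary statistic is wanted? Balachandran, Airoldi and Kolaczyk bounded the error of a spectral estimator on power law networks with exponent $\gamma>2$. We determine the minimax error, up to absolute constants and for all $p+q<1$, over every class of networks closed under edge deletion. It is $p$ times the size of the largest member of the class, plus the expected size of the largest member contained in the random graph $G(n,q)$. For all classes defined by degree bounds, including power laws with any $\gamma>1$, a semidefinite program attains this error, whereas spectral truncation can miss it by a power of $n$. We also prove that over any class whatsoever, the hardest Lipschitz statistic is as hard to estimate as the whole network is at a slightly lower noise level.
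\end{abstract}

\tableofcontents

\section{Introduction}

Networks in genomics, neuroscience and the social sciences are assembled from imperfect measurements and then described through numerical summaries. False edges (Type I errors) and missed edges (Type II errors) pass into those summaries. Balachandran, Airoldi and Kolaczyk (2013), henceforth BAK, formalized this problem. They proposed to denoise the observed adjacency matrix $W_{obs}$, and to estimate a Lipschitz statistic $g(W_{true})$ by its value at the denoised matrix.

Their main theorem (BAK, Theorem 3) concerns the leading spectral component $\Wh_1$ of an unbiased version $\Wt$ of $W_{obs}$. For independent errors at constant rates, and a power law network with exponent $\gamma>2$ and maximum degree $\delta$, it states that
\begin{equation}\label{eq:bak}
\frac{\E\|\Wh_1-W_{true}\|_F^2}{\E\|\Wt-W_{true}\|_F^2}
=O\left(\frac{\delta^2}{n^2}+\frac{\log n}{n}\right).
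\end{equation}

Later work on this model has mostly treated particular statistics, such as subgraph counts (Balachandran, Kolaczyk and Viles 2017; Chang, Kolaczyk and Yao 2022) and degree rankings (Shen and Kolaczyk 2026). For the matrix itself, the general-purpose benchmark is singular value thresholding (Bunea, She and Wegkamp 2011; Chatterjee 2015; Xu 2018). Its error is $O(\sum_j\min\{\lambda_j^2,\eta^2\})$, where the $\lambda_j$ are the eigenvalues of $W_{true}$ and $\eta$ is a multiple of the operator norm of the noise. This already replaces the right side of (\ref{eq:bak}) by $O(1/n)$.

The closest general lower bounds come from the study of planted subgraphs. Mossel et al.\ (2023) and Hou and Liu (2026) locate recovery thresholds under balance or sparsity conditions. Lee et al.\ (2025) treat an arbitrary family of sets of known size when $p=0$. They locate, up to a constant factor, the noise level at which a given fraction of the planted set can no longer be recovered.

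Here we find the order of the error itself at a given noise level, including when it is a vanishing fraction of the network. Our contributions are as follows.
\begin{enumerate}
\item For every class closed under edge deletion, and all $n,p,q$, we determine the minimax error within a factor of $24$. The estimator uses neither error rate and tolerates dependent noise (Theorem~\ref{thm:ideal}).
\item One polynomial-time estimator is optimal for all degree bounds simultaneously (Theorem~\ref{thm:emp}). This replaces (\ref{eq:bak}) by matching upper and lower bounds for every $\gamma>1$ and every noise level. For $\gamma<2$, spectral truncation can be worse by a power of $n$, even at the best rank (Theorem~\ref{thm:power}).
\item For an arbitrary class, we prove a converse to the plug-in principle of BAK. If each Lipschitz statistic can be estimated to accuracy $t$, each by its own method, then the whole network can be recovered up to $O(t)$ edges at slightly smaller error rates (Theorem~\ref{thm:lip}).
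\end{enumerate}

Section~\ref{sec:back} fixes notation and describes the approach. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} discusses what remains open. The proofs are in the appendices.

\section{Background and approach}\label{sec:back}

\subsection{Background and notation}

Graphs are simple, have vertex set $\{1,\dots,n\}$ with $n\ge2$, and are identified with their edge sets. The true graph $G$ has adjacency matrix $W=W_{true}$, $m$ edges, degrees $\bar d(1)\ge\dots\ge\bar d(n)$, and eigenvalues $\lambda_j$ in decreasing order of modulus. The observed graph $Y$ has adjacency matrix $W_{obs}$. Unless we say otherwise, it contains each edge of $G$ with probability $1-p$ and each other pair with probability $q$, independently. We assume $\tau=1-p-q>0$.

Let $J$ be the adjacency matrix of the complete graph $K_n$, and let $\Wt=(W_{obs}-qJ)/\tau$. The estimator $\Wh_r$ of BAK keeps the $r$ spectral components of $\Wt$ of largest modulus. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and entrywise $L_1$ norms, and $\|\xi\|_{L^k}=(\E|\xi|^k)^{1/k}$ for a random variable $\xi$. Constants $C$, and those implicit in $\asymp$, are absolute unless stated otherwise.

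The minimax risk over a nonempty class $\F$ of graphs is
\[
R_{p,q}(\F)=\inf_{\Wh}\max_{G\in\F}\ \tfrac12\E\|\Wh-W\|_F^2 .
\]
Estimators may be randomized and may depend on $\F,p,q$. If the estimate is a graph $\Gh$, the loss is the number $|\Gh\sd G|$ of wrong pairs. Rounding the entries of a symmetric estimate to $\{0,1\}$ multiplies its loss by at most $4$.

We call $\F$ \emph{monotone} if it is closed under deleting edges. It need not be closed under relabeling vertices. Put
\[
\ex(H,\F)=\max\{|A|:A\in\F,\ A\subseteq H\},\qquad
\Phi_{p,q}(\F)=p\,\ex(K_n,\F)+\E\,\ex(G(n,q),\F).
\]
Thus $\Phi$ combines the Tur\'an number of $\F$ with its random Tur\'an number. A random graph $A$ is \emph{$q$-spread} if $\PP(T\subseteq A)\le q^{|T|}$ for every set $T$ of pairs.

\subsection{An approach through extremal subgraphs}

False edges are hard to remove only to the extent that they resemble a member of $\F$. This suggests two estimators: keep the largest part of $Y$ that belongs to $\F$, or discard the largest part of $Y$ that resembles noise. The second requires no knowledge of $\F$. Its analysis uses the concentration of trimmed random graphs (Feige and Ofek 2005; Le, Levina and Vershynin 2017). As in Fei and Chen (2019), the trimming occurs only in the proof.

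For the lower bound, we build a prior from the largest member of $\F$ inside $G(n,q)$. This prior is automatically spread. That spread priors are hard to recover is the idea behind the proof by Mossel et al.\ (2022) of the spread lemma of Alweiss et al.\ (2021) and Frankston et al.\ (2021). It is also used by Lee et al.\ (2025). Lemma~\ref{lem:spread} is a version for sets of varying size.

For summary statistics, we hash the network to a short binary string and construct Lipschitz statistics that each encode one bit of information about that string. Accurate estimates of these statistics yield a list of candidate networks, in the spirit of Goldreich and Levin (1989). We select from the list by Bernoulli data fission (Leiner et al.\ 2025; see Ancell, Witten and Kessler 2025 for networks). A reduction from parameter estimation to functional estimation appears, for Euclidean balls in Gaussian noise, in Koltchinskii and Zhilova (2021), following Nemirovski. Ours applies to every class of graphs.

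\section{Main results}\label{sec:main}

\subsection{Optimal denoising: The ideal estimator}

Suppose first that the class is known. Let $\Gh_\F$ be a member of $\F$ contained in $Y$ with as many edges as possible.

\begin{theorem}\label{thm:ideal}
Let $\F$ be any monotone class, and let $p+q<1$.
\begin{enumerate}
\item (Minimax Risk)
\[
\tfrac1{12}\Phi_{p,q}(\F)\le R_{p,q}(\F)\le\max_{G\in\F}\E|\Gh_\F\sd G|\le2\,\Phi_{p,q}(\F).
\]
\item (Dependent Noise) Drop the assumption of independence. Suppose only that each edge of $G\in\F$ is missed with probability at most $p$, and that $Y\setminus G$ is $q$-spread. Then $\E|\Gh_\F\sd G|\le32\,\Phi_{p,q}(\F)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:ideal} contains the proof. The second part covers, for example, unequal error rates and negatively associated false edges.

\subsection{Optimal denoising: The empirical estimator}

The ideal estimator needs $\F$ and may be expensive to compute. Both drawbacks can be removed for classes defined by degrees. Given integers $D_1\ge\dots\ge D_n\ge1$, let
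\[
\F_D=\{G:\bar d(j)\le D_j\text{ for all }j\},\qquad
\Psi_D(a)=\min_{0\le s\le n}\Big\{as^2+\sum_{j>s}D_j\Big\}.
\]
For $a>0$, let $(\widehat H,\widehat B)$ solve the following semidefinite program over symmetric matrices:
\begin{equation}\label{eq:sdp}
\text{maximize }\sum_{i,j}H_{ij}\quad\text{subject to}\quad
0\le H\le W_{obs},\quad H\le B,\quad \|B-aJ\|\le C_0\sqrt{na}.
\end{equation}
Inequalities between matrices are entrywise, and $C_0$ is the absolute constant in (F1) of Appendix~\ref{app:emp}. Set $\Wh^{(a)}=W_{obs}-\widehat H$. Define $\Wh_{sdp}=\Wh^{(q)}$ if $nq\ge1$, and $\Wh_{sdp}=W_{obs}$ otherwise. This estimator uses neither $p$ nor $D$. Its entries lie in $[0,1]$, so its $L_1$ error bounds its squared Frobenius error.

It can also be combined with thresholding. Let $\eta=C_1\tau^{-1}\sqrt{n(p+q)+\log n}$, with $C_1$ a large absolute constant. Let $\mu_j$ be the eigenvalues of $\Wt$, let $\Wh_{thr}$ keep the components with $|\mu_j|>\eta$, and put
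\[
\widehat T=\langle\Wt,J\rangle-\sum_j(\mu_j^2-\eta^2)_+ .
\]
Select $\Wh_{sdp}$ if $\|\Wh_{sdp}-\Wh_{thr}\|_F^2\le8\widehat T$, and $\Wh_{thr}$ otherwise. Let $\Wh_*$ be the selected matrix rounded to a graph.

\begin{theorem}\label{thm:emp}
For every $D$, every $G\in\F_D$ and all $p+q<1$, the following hold.
\begin{enumerate}
\item (Degree Error Bound) $\E\|\Wh_{sdp}-W\|_1\le2pm+C\Psi_D(q)$, and
\[
\big(\E\|\Wh_{sdp}-W\|_1^2\big)^{1/2}\le C\big(pm+\Psi_D(q)+1\big).
\]
\item (Optimality) $R_{p,q}(\F_D)\asymp p\,\Psi_D(1)+\Psi_D(q)$, and $\Wh_{sdp}$ attains this order.
\item (Combined Bound)
\[
\big(\E\|\Wh_*-W\|_F^4\big)^{1/2}\le
C\min\Big\{pm+\Psi_D(q),\ \sum_j\min\{\lambda_j^2,\eta^2\}\Big\}+\frac{Cn}{\tau}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:emp} for the proof. The tail $\sum_{j>s}\bar d(j)$ is the bias term in the degree bound of BAK (Theorem 2). The thresholding bound pays $s\eta^2$, which is at least of order $qns$, to remove the first $s$ terms from it. Theorem~\ref{thm:emp} shows that the correct cost of the false edges is $qs^2$. By part 3, this gain can be had while keeping the thresholding guarantee at every network, up to an additive $O(n/\tau)$.

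\subsection{Power law networks}

For $\gamma>1$ and $K\ge1$, let $\mathcal P_\gamma$ be the class $\F_D$ with $D_j=\lfloor K(n/j)^{1/(\gamma-1)}\rfloor$. If the fraction of vertices of degree $k$ is $O(k^{-\gamma})$, as in BAK, then the network lies in $\mathcal P_\gamma$ for a suitable $K$. Define $f_\gamma(x)=x$ for $x\le1$, and for $x>1$ let
\[
f_\gamma(x)=\begin{cases}1,&\gamma>2,\\ \log(ex),&\gamma=2,\\ x^{2/\gamma-1},&1<\gamma<2.\end{cases}
\]

\begin{theorem}\label{thm:power}
Fix $\gamma$ and $K$, on which the constants below may depend.
\begin{enumerate}
\item (Minimax Rate) For all $p+q<1$,
\[
R_{p,q}(\mathcal P_\gamma)\asymp n\,\{p\,f_\gamma(n)+f_\gamma(nq)\}.
\]
\item (Unknown Error Rates) Let $U$ be the sum of the $\lceil n/2\rceil$ smallest degrees of $Y$, and let $\hat q=16U/n^2+256/n$. If $nq\ge1$, then $(\E\|\Wh^{(\hat q)}-W\|_1^2)^{1/2}\le C R_{p,q}(\mathcal P_\gamma)$ for all $G\in\mathcal P_\gamma$.
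\item (Exact Constant for Fixed Noise) Let $\gamma>2$ and fix $q>0$. Let $[G]$ be the class of relabelings of $G$. Then $R_{p,q}([G])=m-o(n)$, uniformly over $G\in\mathcal P_\gamma$.
\item (Suboptimality of Spectral Truncation) Let $1<\gamma<2$ and $\log^2n\le nq\le n^{1/\gamma}$. There are $c>0$ and networks $G\in\mathcal P_\gamma$ for which, with probability tending to one,
\[
\min_{0\le r\le n}\|\Wh_r-W\|_F^2\ge c\,n(nq)^{2-\gamma}.
\]
If $p\le q$, this exceeds the minimax risk by a factor of order $(nq)^{(2-\gamma)(\gamma-1)/\gamma}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:power}. The estimator in part 2 uses none of $p,q,\gamma,K$.

Part 3 settles the setting of (\ref{eq:bak}). There the optimal relative error is
\[
\frac{2\tau^2m}{q(1-q)n^2}+o(1/n),
\]
even if the network is known up to isomorphism. The empty graph attains this value, so in that setting no method recovers a significant part of the network. Denoising becomes informative for heavier tails and smaller error rates, which is where part 4 applies.

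\subsection{Estimation of network summary statistics}

Let $\Gamma$ be a group of permutations of the vertices. Let $\mathrm{Lip}_\Gamma$ be the set of $\Gamma$-invariant real functions on graphs with $|g(G)-g(G')|\le|G\sd G'|$. The trivial group gives the Lipschitz statistics of BAK, up to normalization. The full symmetric group gives those that ignore vertex labels. For a class $\F$, define
\begin{align*}
\alpha_{p,q}(t)&=\inf_{\Gh}\max_{G\in\F}\PP(|\Gh\sd G|>t),\\
\beta_{p,q}(t)&=\sup_{g\in\mathrm{Lip}_\Gamma}\inf_{\hat g}\max_{G\in\F}\PP(|\hat g-g(G)|>t),\\
S_{p,q}(\F)&=\sup_{g\in\mathrm{Lip}_\Gamma}\inf_{\hat g}\max_{G\in\F}\big(\E[\hat g-g(G)]^2\big)^{1/2}.
\end{align*}
The estimator $\hat g$ may be tailored to $g$. Plugging in a denoised network shows that $\beta_{p,q}(t)\le\alpha_{p,q}(t)$. The next theorem reverses this inequality.

\begin{theorem}\label{thm:lip}
Let $\F$ be any nonempty class of graphs, and let $p+q<1$ and $0<\varepsilon<1$. Put $p'=(1-\varepsilon)p$, $q'=(1-\varepsilon)q$ and $\kappa=[\varepsilon(1-p'-q')]^{-1}\le\varepsilon^{-2}$.
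\begin{enumerate}
\item (Tail Bound) For every integer $t\ge1$, with $h=t+\lceil\log|\Gamma|\rceil$,
\[
\alpha_{p',q'}(15000\,\kappa h)\le4\beta_{p,q}(t)+e^{-h}.
\]
\item (Risk Bound) $R_{p',q'}(\F)\le C\kappa\,\big(S_{p,q}(\F)+\log|\Gamma|\big)$.
\item (Monotone Classes) There is an absolute constant $C_2$ such that, if $\F$ is monotone and $\Phi_{p,q}(\F)\ge\max\{1,C_2\log|\Gamma|\}$, then
\[
S_{p,q}(\F)\asymp\Phi_{p,q}(\F).
\]
The plug-in estimators $g(\Gh_\F)$ attain this order.
\end{enumerate}
\end{theorem}

This is proved in Appendix~\ref{app:lip}. We add three comments.
\begin{enumerate}
\item Parts 1 and 2 assume no structure. They apply to block models, low-rank networks and geometric graphs, at constant or vanishing error rates.
\item In the setting of (\ref{eq:bak}), the optimal root mean squared error for the hardest Lipschitz statistic has order $n$. Combining (\ref{eq:bak}) with the inequality $\|\cdot\|_1\le n\|\cdot\|_F$ used by BAK gives $O(n\sqrt{\delta^2+n\log n})$.
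\item The term $\log|\Gamma|$ vanishes for the trivial group and never exceeds $n\log n$. Some such term is needed: on the class $[G]$ of Theorem~\ref{thm:power}(3), every label-invariant statistic is constant.
\end{enumerate}

\section{Examples}\label{sec:ex}

\subsection{A heavy-tailed network}

Take $\gamma=3/2$ and $p=q=n^{-1/3}$. The worst-case errors over $\mathcal P_\gamma$ have the following orders.
\begin{center}
\begin{tabular}{|l|c|}\hline
Observed network & $n^{5/3}$\\
Empty network & $n^{4/3}$\\
Spectral truncation at the best rank & at least $n^{4/3}$\\
$\Wh_{sdp}$, and the minimax risk & $n^{11/9}$\\ \hline
\end{tabular}
\end{center}
Since $n^{11/9}\gg n\log n$, this is also the optimal error for the hardest label-invariant Lipschitz statistic.

\subsection{Other monotone classes}

Graphs of spectral radius at most an integer $\rho\in[1,n]$ have at most $n\rho/2$ edges, and they include all graphs of maximum degree at most $\rho$. Theorems~\ref{thm:ideal} and~\ref{thm:emp} therefore give the rate $n(p\rho+\min\{\rho,nq\})$. The same reasoning gives $n(p+\min\{1,nq\})$ for forests and for planar graphs.

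Results on random Tur\'an numbers now translate into statistical rates. For graphs without a four-cycle and $p=0$, the risk stays at $n^{4/3}$, up to logarithmic factors, throughout the range $2n^{-2/3}\le q\le n^{-1/3}$. This follows from the corresponding bounds on $\ex(G(n,q),\F)$ of Kohayakawa, Kreuter and Steger (1998) and Morris and Saxton (2016, Theorem 1.8). They hold with high probability, and hence in expectation by (\ref{eq:var}).

\section{Concluding Remarks}\label{sec:conc}

Over monotone classes, denoising followed by plug-in is an optimal strategy for Lipschitz statistics, although the optimal denoiser is in general not a spectral projection. This is a statement about the hardest statistic. A particular one, such as the edge count, may be much easier to estimate.

Two questions remain. We do not know whether the change of noise level in Theorem~\ref{thm:lip} is necessary for classes that are not monotone. We also do not know which monotone classes, beyond those treated here, admit an optimal estimator that runs in polynomial time.

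\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. \emph{Ann. of Math.} 194.

Ancell, E., Witten, D. and Kessler, D. (2025). Post-selection inference with a single realization of a network. arXiv:2508.11843.

Balachandran, P., Airoldi, E. M. and Kolaczyk, E. D. (2013). Inference of network summary statistics through nonparametric network denoising. arXiv:1310.0423.

Balachandran, P., Kolaczyk, E. D. and Viles, W. D. (2017). On the propagation of low-rate measurement error to subgraph counts in large networks. \emph{J. Mach. Learn. Res.} 18.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44.

Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39.

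Chang, J., Kolaczyk, E. D. and Yao, Q. (2022). Estimation of subgraph densities in noisy networks. \emph{J. Amer. Statist. Assoc.} 117.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} 43.

Fei, Y. and Chen, Y. (2019). Exponential error rates of SDP for block models: Beyond Grothendieck's inequality. \emph{IEEE Trans. Inform. Theory} 65.

Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27.

Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.} 194.

Goldreich, O. and Levin, L. A. (1989). A hard-core predicate for all one-way functions. \emph{Proc. 21st STOC}.

Hou, Z. and Liu, J. (2026). Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.

Kohayakawa, Y., Kreuter, B. and Steger, A. (1998). An extremal problem for random graphs and the number of graphs with large even-girth. \emph{Combinatorica} 18.

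Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57.

Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51.

Lee, D. Z., Pernice, F., Rajaraman, A. and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: Splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120.

Morris, R. and Saxton, D. (2016). The number of $C_{2\ell}$-free graphs. \emph{Adv. Math.} 298.

Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N. and Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830.

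Shen, H. and Kolaczyk, E. D. (2026). Consistent identification of top-$K$ nodes in noisy networks. arXiv:2605.24734.

Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. \emph{Proc. 35th ICML}.

\endgroup

\appendix

\section{Proof of Theorem 1}\label{app:ideal}

We begin with a lower bound that holds for every prior.

\begin{lemma}\label{lem:spread}
Let $q>0$, let $X$ have law $\pi$ on an arbitrary class $\F$, and put $M(x)=\sum_{x'}\pi(x')(4/q)^{|x\cap x'|}$. Then
\[
R_{p,q}(\F)\ge\E|X|-\E\log_4M(X).
\]
\end{lemma}

\begin{proof}
Data with rates $(p,q)$ can be simulated from data with rates $(0,q)$: add edges to raise the Type I rate to $q/(1-p)$, then delete each edge with probability $p$. So we may assume $p=0$.

Let $Q$ be the law of $G(n,q)$. Given $X=x$, the density of $Y$ with respect to $Q$ is $\ell_x(y)=q^{-|x|}\one\{x\subseteq y\}$, and $\E_Q\ell_x\ell_{x'}=q^{-|x\cap x'|}$. Put $L=\sum_x\pi(x)\ell_x$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. The Bayes risk is the sum of the expected posterior variances of the edge indicators, which equals $\E|X|-\E|X\cap X'|$.

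The triple $(X,X',Y)$ has mass function $\pi(x)\pi(x')\ell_x(y)\ell_{x'}(y)Q(y)/L(y)$. Hence
\[
\E\left[\frac{L(Y)\,4^{|X\cap X'|}}{M(X)}\right]
=\sum_{x,x'}\pi(x)\pi(x')\frac{(4/q)^{|x\cap x'|}}{M(x)}=1 .
\]
By Jensen's inequality, $\E|X\cap X'|\le\E\log_4M(X)-\E\log_4L(Y)$. Finally $\E\log L(Y)\ge0$, because it is a Kullback--Leibler divergence.
\end{proof}

To apply the lemma we use the following bound. If $A$ is $\rho$-spread and $x$ is fixed, then
\begin{equation}\label{eq:mgf}
\E(4/q)^{|x\cap A|}\le\sum_{T\subseteq x}(4/q)^{|T|}\,\PP(T\subseteq A)\le(1+4\rho/q)^{|x|}.
\end{equation}

\paragraph{Part 1, upper bound.}
Write $\Gh=\Gh_\F$. Since $G\cap Y\in\F$, we have $|\Gh|\ge|G\cap Y|$. Therefore
\[
|G\setminus\Gh|=|G|-|\Gh|+|\Gh\setminus G|\le|G\setminus Y|+|\Gh\setminus G|.
\]
The graph $\Gh\setminus G$ belongs to $\F$ and is contained in $Y\setminus G$, so
\begin{equation}\label{eq:path}
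|\Gh\sd G|\le|G\setminus Y|+2\,\ex(Y\setminus G,\F).
\end{equation}
The first term has mean $pm\le p\,\ex(K_n,\F)$, and $Y\setminus G$ can be coupled to lie inside $G(n,q)$. This gives the upper bound.

\paragraph{Part 1, lower bound.}
Take a largest member of $\F$ and use the uniform prior on its subgraphs. The edges are then independent. For each of them, the outcome ``not observed'' contributes
\[
\frac{p(1-q)}{2(p+1-q)}\ge\frac p4
\]
to the expected posterior variance. Thus $R_{p,q}(\F)\ge\frac p4\ex(K_n,\F)$.

Now let $q>0$, and let $A$ be any $q$-spread random member of $\F$. Form $X$ by keeping each edge of $A$ independently with probability $1/4$. Then $X\in\F$ is $(q/4)$-spread, so $M(x)\le2^{|x|}$ by (\ref{eq:mgf}). Lemma~\ref{lem:spread} gives
\begin{equation}\label{eq:spreadlb}
R_{p,q}(\F)\ge\tfrac12\E|X|=\tfrac18\E|A| .
\end{equation}
This is trivially true for $q=0$ as well. A largest member of $\F$ inside $G(n,q)$ is $q$-spread, so $R_{p,q}(\F)\ge\frac18\E\,\ex(G(n,q),\F)$. The two bounds combine because $\max\{a/4,b/8\}\ge(a+b)/12$.

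\paragraph{Part 2.}
A largest member $A$ of $\F$ inside $Y\setminus G$ is $q$-spread. Apply (\ref{eq:spreadlb}) and part 1 to the independent model with rates $(0,q)$. They give $\E|A|\le8R_{0,q}(\F)\le16\,\E\,\ex(G(n,q),\F)$. Now take expectations in (\ref{eq:path}), which holds for every $Y$. \qed

\section{Proofs of Theorems 2 \& 3}

\subsection{Proof of Theorem 2}\label{app:emp}

We use two published facts.

\begin{itemize}
\item[(F1)] (Le, Levina and Vershynin 2017, Theorem 2.1 with $r=4$.) There is an absolute constant $C_0$ such that, for $d=nq\ge1$, the following holds for $G(n,q)$ with probability at least $1-n^{-4}$. If at most $10n/d$ vertices have degree above $3d$, and $B_0$ is the adjacency matrix left after deleting all edges at those vertices, then $\|B_0-qJ\|\le C_0\sqrt d$.
\item[(F2)] (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13.) Let $N$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ in modulus. If the variances in each row sum to at most $v$, then $\PP(\|N\|>C\sqrt v+t)\le ne^{-t^2/C}$ for all $t\ge0$.
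\end{itemize}

\begin{lemma}\label{lem:sdp}
Let $nq\ge1$. There is a random variable $\xi$ with $\|\xi\|_{L^2}\le Cn$ such that, simultaneously for all $a\ge q$ and $0\le s\le n$,
\[
\|\Wh^{(a)}-W\|_1\le2|G\setminus Y|+C(as^2+n)+4\sum_{j>s}\bar d(j)+\xi .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the adjacency matrix of $Y\setminus G$. The entrywise error of $\Wh^{(a)}$ is $1$ on $G\setminus Y$, $\widehat H_{ij}$ on $G\cap Y$, $1-\widehat H_{ij}$ on $Y\setminus G$, and $0$ elsewhere. Hence
\begin{equation}\label{eq:ident}
\|\Wh^{(a)}-W\|_1=2|G\setminus Y|+2\langle\widehat H,W\rangle+\|Z\|_1-\|\widehat H\|_1 .
\end{equation}
Let $S$ consist of $s$ vertices of largest true degree. Since $0\le\widehat H_{ij}\le\min\{1,\widehat B_{ij}\}$,
\[
\langle\widehat H,W\rangle\le\one_S^T\widehat B\one_S+2\sum_{j>s}\bar d(j)
\le as^2+C_0s\sqrt{na}+2\sum_{j>s}\bar d(j).
\]
Also $2s\sqrt{na}\le as^2+n$. It remains to bound $\|Z\|_1-\|\widehat H\|_1$.

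Realize the false edges as $Y\setminus G=Z^*\setminus G$, where $Z^*\sim G(n,q)$ has degrees $\Delta_i$. Form $B_0$ from $Z^*$ as in (F1), and let $\Omega$ be the event $\|B_0-qJ\|\le C_0\sqrt d$. On $\Omega$, the pair $H_{ij}=Z_{ij}(B_0)_{ij}$, $B=B_0+(a-q)J$ is feasible in (\ref{eq:sdp}). Consequently
\[
\|Z\|_1-\|\widehat H\|_1\le\xi:=2\sum_i\Delta_i\one\{\Delta_i>3d\}+\one_{\Omega^c}\sum_i\Delta_i .
\]
Each $\Delta_i$ is binomial with mean at most $d$, and $d\ge1$. So $\|\Delta_i\|_{L^4}\le Cd$ and $\PP(\Delta_i>3d)\le e^{-d}$. Markov's inequality and (F1) give $\PP(\Omega^c)\le n^{-4}+de^{-d}$. By the Minkowski and Cauchy--Schwarz inequalities, and since $d\le n$,
\[
\|\xi\|_{L^2}\le Cnd\,\big\{e^{-d/4}+(n^{-4}+de^{-d})^{1/4}\big\}\le Cn .\qedhere
\]
\end{proof}

A feasible point within $1$ of the optimum adds at most $1$ to this bound. It therefore suffices to solve (\ref{eq:sdp}) approximately, which takes polynomial time.

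\paragraph{Part 1.}
Considering $s\ge n/2$ and $s<n/2$ separately shows that
\begin{equation}\label{eq:psilow}
\Psi_D(a)\ge\tfrac n4\min\{1,na\}.
\end{equation}
If $nq\ge1$, both claims follow from Lemma~\ref{lem:sdp}, (\ref{eq:psilow}) and the fact that $|G\setminus Y|$ is binomial with mean $pm$. If $nq<1$, the error is $2|Y\sd G|$. Here $|Y\sd G|$ is a sum of independent indicators with mean at most $pm+n^2q/2$, and (\ref{eq:psilow}) again gives both claims.

\paragraph{Part 2.}
Every $G\in\F_D$ has $m\le\binom s2+\sum_{j>s}D_j$ for all $s$, so $m\le\Psi_D(1)$. The upper bound now follows from part 1. By Theorem~\ref{thm:ideal}, the lower bound follows from the cases $a=q$ and $a=1$ of
\begin{equation}\label{eq:exD}
\E\,\ex(G(n,a),\F_D)\ge\Psi_D(a)/32\qquad(0\le a\le1).
\end{equation}

To prove this, choose a symmetric array $y_{ij}\in[0,a]$, with zero diagonal, that maximizes $\sum_{i,j}y_{ij}$ subject to $\sum_jy_{ij}\le D_i/4$ for all $i$. Suppose that $s$ vertices have slack in this constraint. By maximality, $y_{ij}=a$ for any two of them. Hence
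\[
\sum_{i,j}y_{ij}\ge as(s-1)+\tfrac14\sum_{j>s}D_j\ge\tfrac18\Psi_D(a).
\]
For $s\ne1$ the last step uses $s(s-1)\ge s^2/2$, and for $s=1$ it uses $a\le1\le D_2$.

Form a subgraph of $G(n,a)$ containing each pair $ij$ independently with probability $y_{ij}$. Then delete all edges at every vertex $i$ whose degree exceeds $D_i$. The result lies in $\F_D$. Given that $ij$ was included, Markov's inequality shows that $i$ has at least $D_i$ other edges with probability at most $1/4$, and likewise for $j$. So $ij$ survives with probability at least $1/2$, which proves (\ref{eq:exD}).

\paragraph{Part 3.}
Let $N=\Wt-W$. Apply (F2) to $\tau N$ with $v=n(p+q)$. For $C_1$ large, the event $\|N\|\le\eta/8$ has probability at least $1-n^{-2}$. The loss of $\Wh_*$ is at most $n^2$, so the complement contributes at most $n$ to its $L^2$ norm. We work on the event. Define
\begin{align*}
\ell(A)&=\|A-W\|_F^2+\eta^2\rk A,\\
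\hat\ell(A)&=\|A\|_F^2-2\langle\Wt,A\rangle+\langle\Wt,J\rangle+\eta^2\rk A .
\end{align*}
By the Eckart--Young theorem, the minimum of $\ell$ is $T=\sum_j\min\{\lambda_j^2,\eta^2\}$, attained at a spectral truncation $A_0$ of $W$. Likewise the minimum of $\hat\ell$ is $\widehat T$, attained at $\Wh_{thr}$. Since $W$ is binary, $\|W\|_F^2=\langle W,J\rangle$, and so
\[
\hat\ell(A)=\ell(A)-2\langle N,A-A_0\rangle+\zeta,\qquad\zeta=\langle N,J-2A_0\rangle .
\]
The matrix $J-2A_0$ is deterministic with Frobenius norm at most $3n$. Hence $\|\zeta\|_{L^2}\le Cn/\tau$. Moreover,
\[
2|\langle N,A-A_0\rangle|\le\tfrac\eta4\sqrt{\rk A+\rk A_0}\,\|A-A_0\|_F
\le\tfrac14(\ell(A)+T)\le\tfrac12\ell(A).
\]
Let $e_1$ and $e_2$ be the squared Frobenius errors of $\Wh_{thr}$ and $\Wh_{sdp}$. The last two displays give
\[
\tfrac12e_1\le\widehat T-\zeta\le\tfrac32T ,
\]
and in particular $e_1\le3T$.

If $\Wh_{sdp}$ is selected, then $e_2\le2e_1+16\widehat T\le30T+16|\zeta|$. If $\Wh_{thr}$ is selected, then $4e_1+8\zeta\le8\widehat T<2e_1+2e_2$, so $e_1\le e_2+4|\zeta|$. In both cases the selected matrix has error at most $\min\{30T,e_2\}+16|\zeta|$. Rounding costs a factor of $4$, and part 1 bounds $\|e_2\|_{L^2}$. \qed

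\subsection{Proof of Theorem 3}\label{app:power}

Write $\nu=1/(\gamma-1)$.

\paragraph{Part 1.}
By Theorem~\ref{thm:emp}(2), it suffices to show that $\Psi_D(a)\asymp nf_\gamma(x)$ for $x=na\in[0,n]$. For $x\le1$, take $s=n$ and use (\ref{eq:psilow}). For $x>1$ and $\gamma>2$, take $s=0$ and use (\ref{eq:psilow}).

In the remaining cases, compare $\sum_{j>s}D_j$ with an integral. For $s<n$ it is at most a constant times
\[
n\log\frac{en}{s+1}\quad(\gamma=2),\qquad n\Big(\frac n{s+1}\Big)^{\nu-1}\quad(\gamma<2),
\]
and for $s\le n/2$ it is at least a constant times the same expression.

For $\gamma=2$, the choice $s=\lfloor nx^{-1/2}\rfloor$ gives the upper bound. For the lower bound, either $s\ge nx^{-1/4}/2$ and $as^2\ge n\sqrt x/4$, or $s$ is smaller and the sum is at least a constant times $n\log(ex)$.

For $\gamma<2$, put $s_0=nx^{-(\gamma-1)/\gamma}$. Then $as_0^2=n(n/s_0)^{\nu-1}=nx^{2/\gamma-1}$. Take $s=\lfloor s_0\rfloor$ for the upper bound. For the lower bound, use the quadratic term when $s\ge s_0/2$ and the sum when $s<s_0/2$.

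\paragraph{Part 2.}
If $nq\le256$, then $\hat q\ge q$ always. Otherwise, consider any set of $\lceil n/2\rceil$ vertices. Since $1-p>q$, the number of edges of $Y$ inside it dominates a binomial variable with mean at least $n^2q/16$. By the Chernoff and union bounds, all these sets contain at least $n^2q/32$ edges, except with probability at most $2^ne^{-n^2q/128}\le e^{-n}$. In that case $U\ge n^2q/16$, so $\hat q\ge q$. The exceptional event contributes at most $n^2e^{-n/2}\le C$ to the $L^2$ norm of the error.

Summing the observed degrees over the $\lceil n/2\rceil$ vertices of smallest true degree gives $U\le Cn+2|Y\setminus G|$. Hence $\|\hat q\|_{L^2}\le Cq$. Now apply Lemma~\ref{lem:sdp} with $a=\hat q$ and with $s$ the minimizer in $\Psi_D(q)$. Together with (\ref{eq:psilow}), this bounds the $L^2$ norm of the error by $C(pm+\Psi_D(q))$, as required.

\paragraph{Part 3.}
The empty graph has risk $m$. For the lower bound, fix an integer $\Delta\ge1$. Let $H$ be $G$ with all edges at vertices of degree above $\Delta$ deleted. Those vertices have rank $j<n(K/\Delta)^{\gamma-1}$. Since $\nu<1$, it follows that $|G\setminus H|\le\epsilon_\Delta n$, where $\epsilon_\Delta\to0$ as $\Delta\to\infty$, uniformly in $n$ and $G$. Also $m\le Cn$.

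Let $\sigma$ be a uniform permutation and $n\ge4\Delta$. We claim that $\sigma H$ is $\rho$-spread with $\rho=(4\Delta/n)^{1/(2\Delta)}$. A set $T$ with $\PP(T\subseteq\sigma H)>0$ has maximum degree at most $\Delta$. So it contains a matching with $k=\lceil|T|/(2\Delta)\rceil<n/4+1$ edges. Reveal the preimages of their endpoints one at a time. The second endpoint of each edge has at least $n/4$ equally likely preimages, of which at most $\Delta$ complete an edge of $H$. Thus $\PP(T\subseteq\sigma H)\le(4\Delta/n)^k\le\rho^{|T|}$.

Apply Lemma~\ref{lem:spread} to $X=\sigma G$. Since $|x\cap\sigma G|\le|x\cap\sigma H|+\epsilon_\Delta n$, inequality (\ref{eq:mgf}) gives
\[
R_{p,q}([G])\ge m-\epsilon_\Delta n\log_4(4/q)-m\log_4(1+4\rho/q).
\]
Let $n\to\infty$ and then $\Delta\to\infty$.

\paragraph{Part 4.}
Put $s=\lfloor n(nq)^{1-\gamma}\rfloor\ge nq/2$. Let $\rho=c_0nq/s\le2c_0$, where $c_0\le1/64$ is a constant chosen below. Then $\rho s\ge c_0\log^2n$. By the Chernoff bound and (F2) applied to $G(s,\rho)$, for large $n$ there is a graph on $s$ vertices with two properties. All its degrees lie in $[\rho s/2,2\rho s]$, and its adjacency matrix is within $C_3\sqrt{\rho s}$ of the rank-one matrix $\rho\one\one^T$ in operator norm. Here $C_3$ is absolute.

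Add isolated vertices to obtain $G$. Since $2\rho s\le nq\le(n/s)^\nu$, we have $G\in\mathcal P_\gamma$. Furthermore,
\[
\tfrac12\rho s^2\le\|W\|_F^2\le2\rho s^2,\qquad
\lambda_1^2\le4\rho^2s^2\le\tfrac18\rho s^2,\qquad
\lambda_j^2\le C_3^2\rho s\quad(j\ge2).
\]
If $r\le s/(8C_3^2)$, every matrix of rank at most $r$ has squared error at least $\sum_{j>r}\lambda_j^2\ge\rho s^2/4$.

For larger $r$, note that $\|\Wt\|_F^2\ge2|Y|\ge n^2q/2$ with probability tending to one. On this event,
\[
\|\Wh_r\|_F^2\ge\frac rn\|\Wt\|_F^2\ge\frac{snq}{16C_3^2}\ge4\|W\|_F^2,
\]
provided $c_0\le1/(128C_3^2)$. Then $\|\Wh_r-W\|_F\ge\|W\|_F$. So for every $r$ the squared error is at least $\rho s^2/4\asymp n(nq)^{2-\gamma}$. Finally, for $p\le q$ the rate in part 1 is $n(nq)^{2/\gamma-1}$, which gives the stated ratio. \qed

\section{Proof of Theorem 4}\label{app:lip}

Fix a prior on $\F$ and let $X$ be drawn from it. In this appendix $Y$ is an observation of $X$ with the smaller rates $(p',q')$. Put $\tau'=1-p'-q'\ge\varepsilon$. Form $V$ from $Y$ by independently deleting each edge with probability $\varepsilon p/\tau'$ and adding each non-edge with probability $\varepsilon q/\tau'$. Since $pq'=p'q$,
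\[
q'\Big(1-\frac{\varepsilon p}{\tau'}\Big)+(1-q')\frac{\varepsilon q}{\tau'}=q'+\varepsilon q=q,
\]
and symmetrically for $p$. So $V$ is an observation of $X$ with rates $(p,q)$, and it can be simulated from $Y$.

Let $w$ be the posterior law of $X$ given $V$. Put $k=100h$, and call a graph $x$ \emph{heavy} if
\[
w\{x':|x'\sd x|\le k\}\ge e^{-k}.
\]
The first lemma shows that $X$ is usually heavy. The second recovers a heavy $X$ from $Y$.

\begin{lemma}\label{lem:hash}
$\PP(X\text{ is not heavy})\le4\beta_{p,q}(t)+5e^{-3h}$.
\end{lemma}

\begin{proof}
Write $\beta=\beta_{p,q}(t)$, and let $\mathcal B$ be the event that $X$ is not heavy. We introduce three random objects, independent of each other and of $(X,V)$.

\emph{The hash.} For each pair $e$ independently, let $a_e\in\mathbb F_2^k$ be zero with probability $1/2$ and a uniformly chosen standard basis vector otherwise. Set $\phi(x)=\sum_{e\in x}a_e$. Changing one edge of $x$ changes at most one coordinate of $\phi(x)$. If $|x\sd x'|=d\ge k$, Fourier inversion on $\mathbb F_2^k$ gives
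\begin{equation}\label{eq:coll}
\PP(\phi(x)=\phi(x'))=2^{-k}\sum_{j=0}^k\binom kj\Big(1-\frac jk\Big)^d
\le\Big(\frac{1+e^{-1}}2\Big)^k\le e^{-k/3}.
\end{equation}

\emph{The colors.} Give each $z\in\mathbb F_2^k$ an independent uniform color $\chi(z)$ out of $M=\lceil e^{14h}\rceil\le e^{15h}$ colors. Consider the points within Hamming distance $2t$ of the set $\{\phi(\sigma x):\sigma\in\Gamma\}$. Call $x$ \emph{isolated} if none of them, other than $\phi(x)$ itself, has the color of $\phi(x)$. There are at most $|\Gamma|(ek/2h)^{2h}\le e^{11h}$ such points. Therefore $\theta=\PP(X\text{ is not isolated}\mid\phi,\chi)$ satisfies $\E\theta\le e^{-3h}$.

\emph{The signs.} Give each $z\in\mathbb F_2^k$ an independent uniform sign $\omega(z)$.

For each color $j$, let $A_j=\{z:\chi(z)=j,\ \omega(z)=+\}$ and define
\[
g_j(x)=\min\Big\{2t+1,\ \min_{\sigma\in\Gamma}\operatorname{dist}(\phi(\sigma x),A_j)\Big\}.
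\]
Then $g_j\in\mathrm{Lip}_\Gamma$. Let $I=\chi(\phi(X))$. If $\omega(\phi(X))=+$, then $g_I(X)=0$. If $\omega(\phi(X))=-$ and $X$ is isolated, then $g_I(X)=2t+1$.

Condition on $(\phi,\chi,\omega)$. For each $j$, choose an estimator $\hat g_j(V)$ that errs by more than $t$ with probability at most $\beta$ at every member of $\F$. Because $I$ is a function of $X$, the estimator $\hat g_I(V)$ is within $t$ of $g_I(X)$ with probability at least $1-\beta$. Guess the sign $+$ exactly when $\hat g_I(V)\le t$. This guess is computed from $(V,I)$, and it differs from $\omega(\phi(X))$ with probability at most $\beta+\theta$.

Let $X''$ be a conditionally independent copy of $X$ given $(V,I)$. The same guess is equally accurate for $X''$. Hence $\omega(\phi(X))\ne\omega(\phi(X''))$ with probability at most $2(\beta+\theta)$. The law of $(X,X'')$ does not depend on $\omega$, and distinct points receive different signs with probability $1/2$. Averaging over $\omega$, and then over $(\phi,\chi)$, yields
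\begin{equation}\label{eq:differ}
\PP(\phi(X)\ne\phi(X''))\le4\beta+4e^{-3h}.
\end{equation}

Now put $u=w\{x:\phi(x)=\phi(X)\}$ and $v=w\{x:\chi(\phi(x))=I\}$, so that $0<u\le v$. Given $(X,V,\phi,\chi)$, the probability that $\phi(X'')=\phi(X)$ is $u/v$. Summing over the values of $I$ gives $\E[1/v]\le M$. On $\mathcal B$, the graphs within distance $k$ of $X$ have posterior mass below $e^{-k}$, and (\ref{eq:coll}) applies to all other graphs. So $\E[u\one_{\mathcal B}]\le e^{-k}+e^{-k/3}\le2e^{-33h}$. By the Cauchy--Schwarz inequality,
\[
\PP(\mathcal B,\ \phi(X)=\phi(X''))\le\E\big[\one_{\mathcal B}\sqrt{u/v}\big]
\le\sqrt{2e^{-33h}M}\le\sqrt2\,e^{-9h}.
\]
Adding (\ref{eq:differ}) proves the lemma.
\end{proof}

\begin{lemma}\label{lem:select}
There is an estimator $\Gh(Y,V)$ such that
\[
\PP\big(X\text{ is heavy},\ |\Gh\sd X|>150\,\kappa k\big)\le2e^{-k}.
\]
\end{lemma}

\begin{proof}
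Using $V$ alone, choose a maximal set $\mathcal L$ of heavy graphs at pairwise distances greater than $2k$. Their balls of radius $k$ are disjoint, so $|\mathcal L|\le e^k$. If $X$ is heavy, some member of $\mathcal L$ is within $2k$ of it.

Given $(X,V)$, the indicators $\one\{e\in Y\sd V\}$ are independent. Their means are $b_1(e)$ if $e\in X\sd V$ and $b_0(e)$ otherwise. For $e\in V$, Bayes' rule gives
\[
b_1(e)=\frac\varepsilon{\tau'}(1-q'),\qquad
b_0(e)=\frac\varepsilon{\tau'}\cdot\frac{p'q}{1-p}\le\frac\varepsilon{\tau'}\,p' .
\]
For $e\notin V$, interchange $p$ and $q$. In cases of probability zero we take these formulas as definitions. Thus $b_0$ and $b_1$ are known given $V$, and always $b_1-b_0\ge\varepsilon$ and $b_1\le\varepsilon/\tau'$. Put
\[
\xi_e=\frac{\one\{e\in Y\sd V\}-b_0(e)}{b_1(e)-b_0(e)},\qquad
\Lambda(x)=\sum_{e\in x\sd V}(1-2\xi_e).
\]
Let $\Gh$ minimize $\Lambda$ over $\mathcal L$, with an arbitrary choice if $\mathcal L$ is empty.

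Condition on $(X,V)$. The variable $\xi_e$ has mean $\one\{e\in X\sd V\}$ and variance at most $\kappa$. It differs from its mean by at most $1/\varepsilon\le\kappa$. It follows that $\Lambda(x)$ has mean $|x\sd X|-|V\sd X|$. Write $d(x)=|x\sd X|$. Then $\Lambda(x)-\Lambda(X)-d(x)$ is a sum of $d(x)$ independent centered terms, each bounded by $2\kappa$ and of variance at most $4\kappa$. With $z=d(x)/2+36\kappa k$, Bernstein's inequality gives
\[
\PP\big(|\Lambda(x)-\Lambda(X)-d(x)|>z\mid X,V\big)
\le2\exp\Big(-\frac{z^2}{8\kappa d(x)+4\kappa z/3}\Big)\le2e^{-z/(18\kappa)}\le2e^{-2k}.
\]
With conditional probability at least $1-2e^{-k}$, no $x\in\mathcal L$ has such a deviation. In that case, if $X$ is heavy, compare $\Gh$ with a member of $\mathcal L$ within $2k$ of $X$. This gives
\[
\tfrac12d(\Gh)-36\kappa k\le3k+36\kappa k,
\]
so $d(\Gh)\le150\kappa k$.
\end{proof}

\paragraph{Part 1.}
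The two lemmas give, for every prior, a randomized estimator based on $Y$ with
\[
\PP(|\Gh\sd X|>15000\,\kappa h)\le4\beta_{p,q}(t)+5e^{-3h}+2e^{-100h}\le4\beta_{p,q}(t)+e^{-h}.
\]
The parameter, sample and action spaces are finite. The minimax theorem therefore supplies one estimator that satisfies this bound at every $G\in\F$.

\paragraph{Part 2.}
Write $S=S_{p,q}(\F)$, $b=\lceil\log|\Gamma|\rceil$ and $L=30000\kappa$. Fix a prior, let $X'$ be a conditionally independent copy of $X$ given $Y$, and put $\vartheta=\PP(X\ne X')$. The Bayes risk is $\frac12\E|X\sd X'|$.

Any estimator based on $Y$ is as accurate for $X'$ as for $X$. So part 1, the triangle inequality and the Chebyshev bound $\beta_{p,q}(t)\le S^2/t^2$ give, for integers $t\ge1$,
\[
\PP\big(|X\sd X'|>L(b+t)\big)\le\min\Big\{\vartheta,\ \frac{8S^2}{t^2}+2e^{-t}\Big\}
\le\min\Big\{1,\frac{8S^2}{t^2}\Big\}+\sqrt{2\vartheta}\,e^{-t/2}.
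\]
The sum of the right side over $t\ge1$ is at most $6S+3\sqrt\vartheta$. Hence
\[
\E|X\sd X'|\le L(b+1)\vartheta+L(6S+3\sqrt\vartheta)\le L\big(b+6S+4\sqrt\vartheta\big).
\]

If $\Gamma$ is nontrivial, then $b+4\le C\log|\Gamma|$. If $\Gamma$ is trivial, then $b=0$, and every function $g$ with values $\pm\frac12$ lies in $\mathrm{Lip}_\Gamma$. The sign of such a $g$ can be estimated from $V$, and hence from $Y$, with error probability at most $4S^2$. So $\PP(g(X)\ne g(X'))\le8S^2$, and averaging over uniformly random $g$ gives $\vartheta\le16S^2$.

In both cases the Bayes risk is at most $C\kappa(S+\log|\Gamma|)$. By the minimax theorem, $R_{p',q'}(\F)$ is the largest Bayes risk, and the claim follows.

\paragraph{Part 3.}
Write $\Phi=\Phi_{p,q}(\F)$. Keeping each edge of $G(n,q)$ with probability $1/2$ shows that $\Phi_{p/2,q/2}(\F)\ge\Phi/2$. Theorem~\ref{thm:ideal} and part 2 with $\varepsilon=1/2$ then give
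\[
\Phi/24\le C\big(S_{p,q}(\F)+\log|\Gamma|\big).
\]
This is the lower bound once $C_2$ is large enough.

For the upper bound, let $Z\sim G(n,q)$ and $F(Z)=\ex(Z,\F)$. Deleting an edge lowers $F$ by at most $1$, and can lower it only if that edge lies in a fixed optimal subgraph. The Efron--Stein inequality gives
\begin{equation}\label{eq:var}
\operatorname{Var}F(Z)\le\E\sum_e\big(F(Z)-F(Z\setminus\{e\})\big)^2\le\E F(Z).
\end{equation}
The number of missed edges also has variance at most its mean. By (\ref{eq:path}), for data with rates $(p,q)$ and every $g\in\mathrm{Lip}_\Gamma$,
\[
\big(\E[g(\Gh_\F)-g(G)]^2\big)^{1/2}\le\big(\E|\Gh_\F\sd G|^2\big)^{1/2}\le2\Phi+3\sqrt\Phi\le5\Phi .
\]
This completes the proof. \qed

\end{document}
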